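# A SHORT PRIMAL PROOF OF PIECEWISE LINEARITY FOR MULTICATEGORY SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee and Cui (2006) showed that the coefficients of the multicategory support vector machine are linear in $1/\lambda$ between consecutive changes of the elbow set, where $\lambda$ is the regularization parameter. We give a short proof from the primal problem. While the elbow set is fixed, one orthogonal component of the solution does not move. The other, multiplied by $\lambda$, is a continuous function with finitely many values, hence a constant. The argument needs neither the Karush-Kuhn-Tucker theorem nor a rank condition, and it allows unequal misclassification costs.

*Key words and phrases:* Elbow set, multicategory support vector machine, orthogonal decomposition, regularization path.

## 1. Introduction

A regularized classifier is a family of fits indexed by a tuning parameter $\lambda$. When the family is piecewise linear, finitely many fits describe all of it. Hastie, Rosset, Tibshirani and Zhu (2004) found this structure in the binary support vector machine (SVM). Lee and Cui (2006) established it for the multicategory SVM (MSVM) of Lee, Lin and Wahba (2004). Their proof passes to the dual problem and extracts a block linear system from the Karush-Kuhn-Tucker (KKT) conditions. A second system is needed when some class has no point on its margin, and both systems are assumed to be nonsingular.

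Such results belong to parametric quadratic programming, which goes back to Markowitz (1956); see Rosset and Zhu (2007) and Schmelzer and Hastie (2026). Gärtner, Giesen, Jaggi and Welsch (2009) handle singular problems by pivoting in a linear complementarity problem. The shortest earlier argument we know averages two KKT points that have the same sign pattern, as Mairal and Yu (2012) do for the lasso. Hobson, Butcher and Lentati (2026) use KKT patterns to treat the constrained lasso with dependent constraints and a positive definite Hessian. All these arguments start from the existence of multipliers or subgradients.

This paper proves Theorems 1 and 2 of Lee and Cui (2006) without that starting point. We differentiate the objective only in directions that keep the margin points on the margin, and along these it is locally a quadratic polynomial. The two tools are classical. Lemma 1 is the usual monotonicity estimate for proximal maps (Moreau (1965)). Lemma 2 adapts the fact that projection onto a polyhedron agrees with projection onto the affine hull of a face; see Facchinei and Pang (2003, Chapter 4) and, in statistics, Tibshirani and Taylor (2012). Our contribution is the way they are combined. The constant term of the path depends on the elbow set alone, so the slope is continuous and has only finitely many possible values.

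Section 2 states the problem and derives two first-order conditions. Section 3 proves the theorems. The later sections are not needed for the proof: Section 4 assembles the whole path from finitely many fits, Section 5 works out an example, and Section 6 compares the argument with earlier ones.

## 2. Multicategory SVM and First-Order Conditions

The data are covariates $x_i$ with labels $y_i\in\{1,\dots,k\}$, for $i=1,\dots,n$. Let $\bar{\mathcal H}$ be a Hilbert space with reproducing kernel $K$, and let $\boldsymbol K$ be the $n\times n$ matrix with entries $K(x_i,x_{i'})$.

The MSVM fits a $k$-tuple $f=(f^1,\dots,f^k)$ whose coordinates lie in $\{1\}\oplus\bar{\mathcal H}$ and add to zero. Write $f=b+h$, where $b\in\mathbb R^k$ holds the intercepts and $h\in\bar{\mathcal H}^k$ is the *kernel part*. Put $\langle h,w\rangle=\sum_j\langle h^j,w^j\rangle$, with norm $\|\cdot\|$. Projecting each $h^j$ onto the span of the $K(x_i,\cdot)$ preserves the fitted values and the constraint, and lowers $\|h\|$ unless $h$ is unchanged. We therefore work in the finite-dimensional vector space $\mathcal F$ of all $f=b+h$ with

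$$h^j=\sum_{i=1}^n c_i^jK(x_i,\cdot),\qquad \sum_{j=1}^k b^j=0,\qquad \sum_{j=1}^k h^j=0. \tag{2.1}$$

Let $L_i^j\ge0$ be the cost of assigning observation $i$ to class $j$, with $L_i^{y_i}=0$. For $\lambda>0$, a *solution* $f_\lambda=b_\lambda+h_\lambda$ is any minimizer over $\mathcal F$ of

$$R(f)+\frac\lambda2\|h\|^2,\qquad\text{where } R(f)=\frac1n\sum_{i,j}L_i^j\Big(f^j(x_i)+\frac1{k-1}\Big)_+ . \tag{2.2}$$

Call $f^j(x_i)+1/(k-1)$ the *residual* at $(i,j)$. Among the pairs with $L_i^j>0$, those where a solution has zero residual form its *elbow set* $\mathcal E$, and those where it has positive residual form its *upper set* $\mathcal U$. The elbow set of class $j$ is $\mathcal E^j=\{i:(i,j)\in\mathcal E\}$.

We perturb a solution in two ways. First, move it toward an arbitrary $f=b+h\in\mathcal F$. Since $R$ is convex, comparing $f_\lambda$ with $f_\lambda+\epsilon(f-f_\lambda)$ for $0<\epsilon<1$ gives

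$$0\le\epsilon\big[R(f)-R(f_\lambda)+\lambda\langle h_\lambda,h-h_\lambda\rangle\big]+\frac{\epsilon^2\lambda}{2}\|h-h_\lambda\|^2 .$$

Dividing by $\epsilon$ and letting $\epsilon\to0$, we get

$$R(f)-R(f_\lambda)+\lambda\langle h_\lambda,h-h_\lambda\rangle\ge0. \tag{2.3}$$

Second, move it along a direction $v\in\mathcal F$ that *vanishes on* $\mathcal E$, meaning that $v^j(x_i)=0$ for all $(i,j)\in\mathcal E$. Let $w$ be the kernel part of $v$. For small $\epsilon$ of either sign, adding $\epsilon v$ keeps the residuals on $\mathcal E$ at zero and preserves the signs of the nonzero residuals. Near $\epsilon=0$ the objective is thus a polynomial in $\epsilon$, and its derivative at zero must vanish:

$$\lambda\langle h_\lambda,w\rangle+\frac1n\sum_{(i,j)\in\mathcal U}L_i^j\,v^j(x_i)=0. \tag{2.4}$$

## 3. Solution Paths

A *solution path* is any choice of one solution for each $\lambda$ in an interval. The choice is not assumed to be continuous. As usual, "linear" allows a constant term.

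### 3.1. Continuity and Decomposition

Each of the two first-order conditions yields one lemma.

**Lemma 1.** *Any solutions at $\lambda$ and $\mu$ satisfy $\|h_\mu-h_\lambda\|\le|\lambda/\mu-1|\,\|h_\lambda\|$. In particular, $h_\lambda$ is unique and continuous in $\lambda$.*

**Proof.** Put $d=h_\mu-h_\lambda$. Take $f=f_\mu$ in (2.3), and add the same inequality with $\lambda$ and $\mu$ exchanged. The terms in $R$ cancel, leaving $\langle\lambda h_\lambda-\mu h_\mu,d\rangle\ge0$. Hence

$$\mu\|d\|^2\le(\lambda-\mu)\langle h_\lambda,d\rangle\le|\lambda-\mu|\,\|h_\lambda\|\,\|d\|. \qquad\square$$

For a solution with elbow set $\mathcal E$, let $W$ be the vector space of kernel parts of the directions that vanish on $\mathcal E$. Define $p$ and $q$ by the orthogonal decomposition

$$h_\lambda=p+\frac q\lambda,\qquad p\perp W,\quad q\in W. \tag{3.1}$$

**Lemma 2.** *Over all solutions at all values of $\lambda$, the vector $p$ depends only on $\mathcal E$, and the vector $q$ depends only on $\mathcal E$ and $\mathcal U$.*

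**Proof.** The difference of two solutions with elbow set $\mathcal E$ vanishes on $\mathcal E$. Their kernel parts therefore differ by an element of $W$, so they have the same $p$. Next, substituting (3.1) in (2.4) gives

$$\langle q,w\rangle=-\frac1n\sum_{(i,j)\in\mathcal U}L_i^j\,v^j(x_i) \tag{3.2}$$

for every $v$ that vanishes on $\mathcal E$, with $w$ its kernel part. Thus $\mathcal E$ and $\mathcal U$ fix the inner product of $q$ with every element of $W$. Since $q\in W$, they fix $q$. $\square$

### 3.2. Linearity of Coefficient Paths

Let $\lambda_{\ell+1}<\lambda_\ell$ be consecutive values at which the elbow set of a solution path changes. Following Lee and Cui, we write $\mathcal E_\ell$ for the elbow set that takes effect at $\lambda_\ell$ and stays in force on $(\lambda_{\ell+1},\lambda_\ell)$.

On this interval $p$ is constant by Lemma 2, so $q=\lambda(h_\lambda-p)$ is continuous by Lemma 1. But $q$ takes only finitely many values, at most one for each possible upper set. A continuous function with finitely many values on an interval is constant. Therefore

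$$h_\lambda=p+\frac q\lambda\quad\text{on }(\lambda_{\ell+1},\lambda_\ell),\quad\text{with $p$ and $q$ fixed.} \tag{3.3}$$

The coefficients can now be read off from $h_\lambda$:

$$c^j=\boldsymbol K^{-1}\big(h^j_\lambda(x_1),\dots,h^j_\lambda(x_n)\big)^t,\qquad b^j=-\frac1{k-1}-h^j_\lambda(x_i)\quad\text{for any } i\in\mathcal E^j_\ell. \tag{3.4}$$

If $\boldsymbol K$ is singular, many vectors $c^j$ represent the same function, and a convention is needed. We take the shortest vector, which amounts to reading $\boldsymbol K^{-1}$ as the Moore-Penrose inverse. Section 3.3 covers the convention of Lee and Cui as well. Equations (3.3) and (3.4) give the first theorem.

**Theorem 1.** *Suppose that none of the sets $\mathcal E_\ell^j$ is empty. Then all the coefficients $b^j$ and $c_i^j$ are linear in $1/\lambda$ on $(\lambda_{\ell+1},\lambda_\ell)$.*

The hypothesis was used only to recover the intercepts. If exactly one $\mathcal E^j_\ell$ is empty, the missing intercept is minus the sum of the others.

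If several are empty, let $a\in\mathbb R^k$ have sum zero and be supported on those classes. As a direction, $a$ vanishes on $\mathcal E_\ell$ and has kernel part zero, so (2.4) gives $\sum_{(i,j)\in\mathcal U}L_i^ja^j=0$. For all sufficiently small such $a$, the fit $f_\lambda+a$ therefore has the same objective value and elbow set as $f_\lambda$. We may choose $a$ separately at each $\lambda$. This settles the remaining cases.

**Theorem 2.** *If exactly one of the sets $\mathcal E_\ell^j$ is empty, the conclusion of Theorem 1 still holds. If two or more are empty, it holds for every $c_i^j$, and for $b^j$ whenever $\mathcal E_\ell^j$ is nonempty. The other intercepts are then undetermined: at each $\lambda$, every sufficiently small change in them that preserves their sum gives another solution with the same elbow set.*

**Remark 1.** Suppose that some $\mathcal E^j_\ell$ is empty. Let $f_0$ be the constant vector with entry $1$ in that class and $-1/(k-1)$ elsewhere. Then $f_\lambda-f_0$ vanishes on $\mathcal E_\ell$, so $h_\lambda\in W$ and $p=0$. The kernel part is simply rescaled, as Lee and Cui found from their second linear system.

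### 3.3. Singular Kernel Matrices

Lee and Cui specify their coefficients as $c_i^j=-(\alpha_i^j-\bar\alpha_i)/(n\lambda)$, where $\bar\alpha_i=k^{-1}\sum_j\alpha_i^j$. Here $\alpha$ is an array of Lagrange multipliers, whose defining conditions include

$$\alpha_i^j=L_i^j\ \text{ on }\mathcal U,\qquad \alpha_i^j=0\ \text{ off }\mathcal E_\ell\cup\mathcal U,\qquad \sum_i\alpha_i^1=\dots=\sum_i\alpha_i^k. \tag{3.5}$$

For nonsingular $\boldsymbol K$ these coefficients are the ones in (3.4). For singular $\boldsymbol K$ they may differ, and we check that they too are linear under the assumptions of that paper.

Let $\boldsymbol K^*$ be the matrix indexed by $\mathcal E_\ell$ whose entry at $(i,j),(i',j')$ is $\big(I(j=j')-1/k\big)K(x_i,x_{i'})$. Depending on the case, Lee and Cui assume invertibility of either $\boldsymbol K^*$ or the bordered matrix in their equation (3.9). The bordered matrix annihilates $(\delta,0)$ whenever $\boldsymbol K^*\delta=0$ and the class totals $\sum_i\delta_i^j$ are equal. So either assumption implies the following condition.

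**(A)** The only array $\delta$ supported on $\mathcal E_\ell$ that has equal class totals and satisfies $\boldsymbol K^*\delta=0$ is $\delta=0$.

**Proposition 1.** *Under (A), $\alpha$ is linear in $\lambda$ on $(\lambda_{\ell+1},\lambda_\ell)$. Hence Theorems 1 and 2 also hold for the coefficients $-(\alpha_i^j-\bar\alpha_i)/(n\lambda)$.*

**Proof.** Take $\lambda$ and $\mu$ in the interval, with upper sets $\mathcal U$ and $\mathcal U'$, and put $v=f_\lambda-f_\mu$. The two solutions share $q$, so by (3.2) the terms $L_i^jv^j(x_i)$ have the same sum over $\mathcal U$ as over $\mathcal U'$. These terms are positive on $\mathcal U\setminus\mathcal U'$ and negative on $\mathcal U'\setminus\mathcal U$. Hence $\mathcal U=\mathcal U'$.

Thus $\alpha$ solves the fixed equations (3.5) together with

$$\sum_i(\alpha_i^j-\bar\alpha_i)K(x_i,\cdot)=-n(\lambda p^j+q^j),\qquad j=1,\dots,k,$$

which restate (3.3). A solution $\delta$ of the corresponding homogeneous system is supported on $\mathcal E_\ell$ and has equal class totals. Evaluation at the elbow points gives $\boldsymbol K^*\delta=0$, so $\delta=0$ by (A). Therefore $\alpha$ is a fixed linear function of the right-hand sides, and these are linear in $\lambda$. $\square$

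## 4. Computation

The same lemmas show that finitely many fits determine a whole path, and that the free intercepts in Theorem 2 can always be chosen linear.

In this section, assume that each class $j$ has $L_i^j>0$ for some $i$. With equal costs, this only requires two different labels in the sample. Bounds on $R(f)$ and $\|h\|$ then bound every $b^j$ from above, and hence also from below, since the intercepts add to zero. By compactness, a solution exists for every $\lambda>0$.

**Proposition 2.** *Finitely many joints divide $(0,\infty)$ into intervals on each of which $h_\lambda=p+q/\lambda$ with fixed orthogonal $p$ and $q$. On any interval where such a formula holds, linear interpolation in $1/\lambda$ between any two solutions yields solutions.*

**Proof.** By Lemma 2, only finitely many pairs $(p,q)$ occur. Two distinct pairs give the same value of $p+q/\lambda$ for at most one $\lambda$. Take these values as the joints. On each remaining open interval, the sets $\{\lambda:h_\lambda=p+q/\lambda\}$ form a finite disjoint cover, and they are relatively closed by Lemma 1. By connectedness, one of them is the whole interval. The formula extends to the adjacent joints by continuity.

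Now let $\lambda$ and $\mu$ lie in an interval where the formula holds. Since $p\perp q$, (2.3) gives $R(f_\mu)-R(f_\lambda)\ge(1/\lambda-1/\mu)\|q\|^2$. Exchanging $\lambda$ and $\mu$ shows that equality holds, so

$$R(f_\lambda)=\text{constant}-\frac{\|q\|^2}{\lambda}. \tag{4.1}$$

At an intermediate value $\nu$, the interpolant has kernel part $h_\nu$. By convexity and (4.1), its risk is at most $R(f_\nu)$. It is therefore a solution. $\square$

One may thus compute any solution at each joint and interpolate. On the interval next to $\lambda=0$, (4.1) and $R\ge0$ force $q=0$, so a single solution serves throughout. As $\lambda\to\infty$, both $h_\lambda$ and $R(f_\lambda)$ converge, so the solutions stay bounded. Any limit point can then serve as the endpoint at $1/\lambda=0$ in the same interpolation argument. The result is a continuous solution path on $(0,\infty)$, intercepts included, with finitely many pieces linear in $1/\lambda$.

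## 5. A Numerical Example

Take $n=k=3$, $(x_1,x_2,x_3)=(-1,0,2)$, $y_i=i$, unit costs and $K(s,t)=st$. Then $f^j(x)=b^j+\beta_jx$ and $\|h\|^2=\sum_j\beta_j^2$. The path has three pieces.

| Range | Elbow set | Slopes $\beta$ | Intercepts $b$ |
|---|---|---|---|
| $\lambda>10/9$ | empty | $(-4,-1,5)/(9\lambda)$ | any with sum zero that make the six residuals positive |
| $2/3<\lambda<10/9$ | $(3,1),(3,2),(1,3)$ | $(-1,-1,2)/4+(-1,1,0)/(6\lambda)$ | $(1,-1,0)/(3\lambda)$ |
| $\lambda<2/3$ | the above and $(1,2)$ | $(-1,0,1)/2$ | $(1,-1,0)/2$ |

To check the table, use $r_+\ge\theta r$, with $0\le\theta\le1$, for the residuals at $(3,1)$, $(3,2)$ and $(1,3)$. Use $r_+\ge r$ for the other three. This gives

$$R(f)\ge\frac{1+\theta}2-\frac{\beta_2}3-\theta\beta_3.$$

The right-hand side plus the penalty is smallest at $\lambda\beta=(-1-3\theta,\ 2-3\theta,\ 6\theta-1)/9$. The first two rows attain this lower bound, with $\theta=1$ and $\theta=3\lambda/4+1/6$ respectively. At $\lambda=2/3$ the risk is $1/2$. This is the least possible risk, as one sees by weighting the residuals at $(2,1)$, $(2,3)$, $(1,2)$, $(3,2)$ by $1$, $1$, $2/3$, $1/3$. So that fit remains optimal for all smaller $\lambda$.

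The first row shows the free intercepts of Theorem 2 and the rescaling of Remark 1. In the second row, $W$ corresponds to the multiples of $(-1,1,0)$, and the two terms of $\beta$ are the orthogonal components in (3.1). Listing every observation twice leaves the objective unchanged but violates (A) in the last two rows. The linear systems of Lee and Cui are then singular, while Section 3.2 applies as it stands.

## 6. Discussion

The proof consists of two short lemmas and the paragraph leading to (3.3). It uses convexity of the hinge loss, the Cauchy-Schwarz inequality, one orthogonal decomposition and the connectedness of an interval. Relative to the original proof, it removes the slack variables, the dual problem and both block systems. It also proves the continuity that it uses, and empty elbow sets matter only when the intercepts are read off. Multipliers appear only in Section 3.3, because the coefficients considered there are defined through them.

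The averaging argument of Mairal and Yu (2012), carried over to the MSVM, has four steps. One obtains multipliers from Farkas' lemma or subdifferential calculus, averages two KKT points with the same sign pattern, identifies the average with the given path by uniqueness, and shows that a fixed elbow set forces a fixed pattern. The last step needs care, since the intercepts may be neither unique nor continuous. The present proof drops the first step, which is the only one that rests on a theorem of optimization theory. Lemma 2 replaces the second, and Lemma 1 supplies uniqueness and continuity in one inequality. The fourth step is not needed for (3.3), because it is enough that there are finitely many upper sets.

Little about the MSVM enters the derivation of (3.3). It applies to any positively weighted finite sum of hinge functions of affine residuals, with a squared norm penalty and some unpenalized coordinates. The binary SVM, support vector regression and kernel quantile regression are all of this form.
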